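# Universality in Two-Strategy Replicator Dynamics with Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which long-run behaviors a distribution of delays can produce in the two-strategy replicator dynamics with a mixed evolutionarily stable strategy (ESS). We prove that a single delay density, arbitrarily close in $L^1$ to the exponential one, has two properties in every such game as the delays are rescaled. First, the ESS is locally stable at every mean delay, so no Hopf bifurcation occurs. Second, every smooth flow on a closed connected manifold is reproduced with any prescribed accuracy, for an unbounded set of mean delays, by the return map of an attracting invariant manifold. In particular, the stable ESS coexists with arbitrarily many stable cycles, and with chaos of arbitrarily high dimension. When the ESS differs from $1/2$, we also construct densities for which the cubic normal form at the first loss of stability reproduces the replicator dynamics of any given matrix game.

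## I. INTRODUCTION

Evolutionary game theory describes how strategies spread in a large population. Its static solution concept is the ESS [1], and its basic dynamic model is the replicator dynamics [2]. With two strategies and instantaneous payoffs, the two agree: a mixed ESS attracts every interior state.

Payoffs, however, often arrive late. In [3], it was shown that a large fixed delay destabilizes the ESS, and the resulting Hopf bifurcation was analyzed in [4]. In [5], Ben-Khalifa, El-Azouzi and Hayel let the delay be random. They found supercritical Hopf bifurcations for Dirac, uniform, Gamma and two-point distributions. In [6], the fixed delay was proved to be the worst case for linear stability among distributions with a given mean. For a fixed delay or a Gamma distribution of integer shape, the Poincaré–Bendixson theorems of [7] exclude chaos. These results suggest that the population either returns to the ESS or follows a cycle born from it.

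Complicated dynamics have been obtained by using other kinds of freedom. In [8], replicator dynamics approximate arbitrary systems, using many strategies and a specially designed game. In [9], [10], scalar delay equations realize prescribed jets and normal forms through the choice of the nonlinearity. In control theory, counterexamples to Kalman's conjecture show that linear stability throughout a range of gains does not exclude periodic orbits [11] or, in discrete time, chaos [12].

In this work, the game and the nonlinearity are fixed, and only the probability distribution of the delay is chosen. We show that one distribution produces approximate copies of all smooth flows on closed connected manifolds, in all two-strategy games with a mixed ESS, while the ESS stays locally stable. The copies appear at large mean delays, as slow modulations of a fast oscillation. To our knowledge, no such universality result was known for this model.

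The proof borrows several ideas. Following the zeros of a saturated signal goes back to Amari [13]. Using distinct phase differences to encode a network in one function appears in [14]. Realizing vector fields by fast–slow networks is the method of [15]. Obtaining a single universal system by a Baire argument follows [16].

The paper is organized as follows. Section II fixes the game, and Section III introduces the delays. Section IV states the results, and Section V gives examples. Section VI concludes. The main proofs are in the Appendix.

## II. EVOLUTIONARY GAMES

Players are matched in pairs, with payoff matrix
$$\begin{pmatrix}a&b\\c&d\end{pmatrix}.$$
Put $\delta_1=b-d$, $\delta_2=c-a$ and $\delta=\delta_1+\delta_2$. Throughout, we assume $\delta_1,\delta_2>0$. Then $s^*=\delta_1/\delta$ is a mixed ESS, and the share $s$ of the first strategy obeys
$$\dot s=-\delta\,s(1-s)(s-s^*).$$
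We write $\gamma=s^*(1-s^*)$.

## III. REPLICATOR DYNAMICS WITH DISTRIBUTED DELAYS

Let $p$ be a probability density on $(0,\infty)$ with
$$\|p\|:=\int_0^\infty e^{\tau/2}|p(\tau)|\,d\tau+\sup_{\tau>0}\tau|p(\tau)|<\infty .$$
The delays have density $m^{-1}p(\tau/m)$, so the mean delay is proportional to $m>0$. With time measured in units of $m$, the model of [5] is
$$\dot s(t)=-r\,s(t)(1-s(t))\int_0^\infty p(\tau)\big(s(t-\tau)-s^*\big)\,d\tau,\qquad r=\delta m. \tag{1}$$
The phase space $\mathcal C$ consists of the continuous histories $\psi$ on $(-\infty,0]$ with $e^{t/2}\psi(t)\to0$ as $t\to-\infty$. Its norm is $\sup e^{t/2}|\psi(t)|$.

The characteristic equation at the ESS is $\lambda+r\gamma\hat p(\lambda)=0$, where $\hat p$ is the Laplace transform. If all its roots have negative real parts, the ESS is locally exponentially stable [17]. Let $\Sigma=\{-iv:v\ge0\}$. We call an integrable kernel $p\ge0$ *Hopf-free* if $\hat p(i\omega)\notin\Sigma$ for all $\omega\ge0$.

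**Proposition 1.** *If $p$ is Hopf-free, then neither $\hat p$ nor any of the functions $\lambda+g\hat p(\lambda)$, $g>0$, vanishes in $\operatorname{Re}\lambda\ge0$.*

*Proof.* A zero of $\lambda+g\hat p$ in this half-plane satisfies $|\lambda|\le g\hat p(0)$. For small $g$ we have $\operatorname{Re}\hat p>0$ there, so no such zero exists. No zero lies on the imaginary axis for any $g$, so the argument principle extends the conclusion to all $g$. Finally, $\hat p$ has no imaginary zeros, and Hurwitz's theorem applies to $\hat p+\lambda/g$ as $g\to\infty$. ∎

The density $e^{-\tau}$ is Hopf-free, and for it the ESS attracts every interior solution at every mean delay. Indeed, with $y=\log\frac{s}{1-s}$, equation (1) becomes $\dot y=-rv$, $\dot v=s-s^*-v$. The proper function $\int^y(s-s^*)\,dy+rv^2/2$ has derivative $-rv^2$, and LaSalle's principle applies.

We now define what it means to reproduce a flow. Let $X$ be a smooth vector field on a closed connected manifold $M$ of positive dimension, and let $X^t$ be its flow.

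**Definition.** Equation (1) *carries $X$ within $\varepsilon$* if it has a compact invariant $C^1$ manifold $\mathcal M\subset\mathcal C$ such that:

- $\mathcal M$ consists of histories with values in $(0,1)$, is normally hyperbolic, and attracts a neighborhood of itself;
- the flow on $\mathcal M$ has a global cross-section, which can be identified with $M$ so that, for some integer $k\geq1$, the first return map $R$ satisfies
$$d_{C^1}\big(R^j,X^{j/k}\big)<\varepsilon\qquad(0\le j\le k).$$

Thus the population oscillates, and its state, observed once per oscillation, follows $X$ up to the stated error.

## IV. UNIVERSALITY IN THE REPLICATOR DYNAMICS

### A. A prescribed flow

Call a kernel $p\ge0$ *admissible* if:

- it is a finite sum of complex exponentials whose exponents have real parts at most $-1$;
- $p(0)>0$ and $p'(0)<-p(0)/2$;
- both $p$ and $e^{\tau/2}p$ are Hopf-free.

The density $e^{-\tau}$ is admissible.

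**Proposition 2.** *Given $X$, $\varepsilon>0$ and $s_0\in(0,1)$, there is a compact interval $I\subset(0,1)$, with $s_0$ in its interior, that has the following property. Every $\|\cdot\|$-neighborhood of every admissible density contains an admissible density $p$ such that (1) carries $X$ within $\varepsilon$ for all sufficiently large $r$, uniformly for $s^*\in I$. Each such triple $(p,r,s^*)$ has a neighborhood in which (1) still carries $X$ within $\varepsilon$.*

*Proof.* See the Appendix. ∎

For large $r$, the population switches abruptly between nearly pure states. We arrange many switches per oscillation, with pairwise distinct time lags. The density can then be adjusted independently at each lag, which prescribes how each switch displaces each other switch.

### B. One density for all games and all flows

The interval $I$ does not depend on the density being perturbed. This leads to our main result. Let $\mathcal K$ be the $\|\cdot\|$-closure of the admissible densities. Its elements are probability densities, continuous on $(0,\infty)$, with an exponential moment.

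**Proposition 3 (main theorem).** *Every $p$ in a dense $G_\delta$ subset of $\mathcal K$ has the following properties in every game with $\delta_1,\delta_2>0$.*

1. *The ESS is locally exponentially stable for every $m>0$.*
2. *For every smooth vector field $X$ on a closed connected manifold and every $\varepsilon>0$, equation (1) carries $X$ within $\varepsilon$ for all $m$ in an unbounded open set.*

*In particular, such densities exist arbitrarily close to $e^{-\tau}$.*

*Proof.* See the Appendix. ∎

Once this density and any one game are fixed, the mean delay is the only remaining parameter. Varying it produces all these attractors, and none is detected by linearizing at the ESS.

### C. The first bifurcation

For densities that do destabilize the ESS, one may ask whether the supercritical onset found in [5] is general.

**Proposition 4.** *Let $s^*\ne1/2$, and let $G$ be any real $N\times N$ matrix. There are a density, which is a finite sum of exponentials, and a number $r_c>0$ with the following properties.*

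1. *The ESS is locally exponentially stable for $0<r<r_c$.*
2. *At $r=r_c$, the characteristic roots in $\operatorname{Re}\lambda\ge0$ are $N$ simple pairs $\pm i\omega_j$, with rationally independent $\omega_j$.*
3. *For $r=r_c(1+\mu)$, the squared amplitudes $\rho_j$ in the normal form on the center manifold satisfy, for some $c_0>0$,*
$$\dot\rho_j=c_0\rho_j\Big(\mu+\sum_lG_{jl}\rho_l\Big)+O\big(|\rho|(|\mu|+|\rho|)^2\big). \tag{2}$$

*If $s^*=1/2$ and $p$ is a finite sum of exponentials, a first loss of stability through one simple pair crossing transversally is always supercritical.*

*Proof.* See the Appendix. ∎

Taking $N=1$ and $G>0$ gives a subcritical first bifurcation in every game with $s^*\ne1/2$. For general $N$, drop the remainder in (2). The shares $q_j=\rho_j/\sum_l\rho_l$ then obey, after a change of time,
$$\dot q_j=q_j\big((Gq)_j-q\cdot Gq\big).$$
The oscillation frequencies therefore compete as the strategies of the game $G$.

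## V. EXAMPLES

Fix a density from Proposition 3 and any game with a mixed ESS.

**Proposition 5.** *For every $n$, each of the following occurs, together with a stable ESS, for an unbounded set of mean delays:*

1. *there are at least $n$ stable limit cycles;*
2. *there is an attracting invariant manifold on which every orbit has an $n$-dimensional space of exponentially growing tangent vectors.*

*Proof.* For the first claim, take $X=\sin(n\vartheta)\,\partial_\vartheta$ on the circle. For small $\varepsilon$, $R^k$ has an attracting fixed point near each of the $n$ sinks. Its iterates under $R$ stay near that sink, so the corresponding cycles are distinct.

For the second, let $X$ be the suspension of a hyperbolic toral automorphism with $n$ expanding directions. The expanding invariant cone field of $X^1$ persists for $R^k$. ∎

## VI. CONCLUSIONS

We proved that the delay distribution alone makes the two-strategy replicator dynamics universal, in the sense of approximation on attracting invariant manifolds, even when the ESS never bifurcates. A classification of its attractors therefore requires assumptions on the distribution beyond linear stability and $L^1$-closeness to the exponential law. Our universal densities are not explicit, and they are built from oscillations on many scales. We have not estimated the basins of attraction. Whether unimodal densities can be universal is left open.

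## REFERENCES

[1] J. Maynard Smith and G. R. Price, "The logic of animal conflict," *Nature* 246, 1973.

[2] P. Taylor and L. Jonker, "Evolutionary stable strategies and game dynamics," *Math. Biosci.* 40, 1978.

[3] Y. Tao and Z. Wang, "Effect of time delay and evolutionarily stable strategy," *J. Theor. Biol.* 187, 1997.

[4] E. Wesson, R. Rand and D. Rand, "Hopf bifurcations in two-strategy delayed replicator dynamics," *Int. J. Bifurcation Chaos* 26, 2016.

[5] N. Ben-Khalifa, R. El-Azouzi and Y. Hayel, "Hopf bifurcations in replicator dynamics with distributed delays," arXiv:1703.06721.

[6] S. Bernard and F. Crauste, "Optimal linear stability condition for scalar differential equations with distributed delay," *Discrete Contin. Dyn. Syst. B* 20, 2015.

[7] J. Mallet-Paret and H. Smith, *J. Dynam. Differential Equations* 2, 1990; J. Mallet-Paret and G. Sell, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay," *J. Differential Equations* 125, 1996.

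[8] G. Andrade, R. Frongillo and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *COLT*, 2021.

[9] T. Faria and L. Magalhães, "Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points," *Proc. Roy. Soc. Edinburgh A* 125, 1995.

[10] Y. Choi and V. LeBlanc, "Toroidal normal forms for bifurcations in retarded functional differential equations I," arXiv:math/0505392.

[11] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dynam. Contin. Discrete Impuls. Systems* 2, 1996.

[12] V. Citro, G. Petrillo and D. Sornette, "Chaos without local spectral instability in a kicked oscillator," arXiv:2611.15525.

[13] S. Amari, "Dynamics of pattern formation in lateral-inhibition type neural fields," *Biol. Cybern.* 27, 1977.

[14] P. Ashwin, C. Bick and C. Poignard, "State-dependent effective interactions in oscillator networks through coupling functions with dead zones," arXiv:1904.00626.

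[15] S. Vakulenko, "Dissipative systems generating any structurally stable chaos," *Adv. Differential Equations* 5, 2000.

[16] C. Bonatti and L. Díaz, "On maximal transitive sets of generic diffeomorphisms," *Publ. Math. IHÉS* 96, 2003.

[17] O. Diekmann and M. Gyllenberg, "Equations with infinite delay: blending the abstract and the concrete," *J. Differential Equations* 252, 2012.

[18] M. Hirsch, C. Pugh and M. Shub, *Invariant Manifolds*, Springer, 1977.

[19] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differential Equations* 31, 1979; K. Nipp and D. Stoffer, *Invariant Manifolds in Discrete and Continuous Dynamical Systems*, EMS, 2013.

[20] J. Carr, *Applications of Centre Manifold Theory*, Springer, 1981.

[21] P. Bates, K. Lu and C. Zeng, "Existence and persistence of invariant manifolds for semiflows in Banach space," *Mem. Amer. Math. Soc.* 135, 1998.

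## APPENDIX

### A. Invariant manifold theorems

For a finite-dimensional flow $\varphi^t$ and $\nu>0$, call a compact invariant $C^2$ manifold $\mathcal N$ *$\nu$-attracting* if there are a continuous invariant splitting $T\mathcal N\oplus E$ and a time $T>0$ such that, at every point,
$$\|D\varphi^{\pm T}|_{T\mathcal N}\|<e^{\nu T},\qquad \|D\varphi^{T}|_{E}\|<e^{-3\nu T}.$$
We use the same term for local diffeomorphisms, assigning a fixed duration to each iterate. We need four standard results.

**(F1)** [18] Under $C^2$-small perturbations, a $\nu$-attracting manifold persists as a $C^2$-close $\nu$-attracting manifold. It is the largest invariant set in a fixed neighborhood.

**(F2)** [19] Suppose a smooth family of flows or maps has, at parameter zero, a compact ball of equilibria or fixed points that is exponentially attracting in the normal directions. The ball then continues to a locally invariant, normally attracting graph. The graph has any prescribed finite smoothness, jointly with the parameter.

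**(F3)** [20] At an equilibrium of a smooth flow with no unstable eigenvalues, there are attracting center manifolds of any finite smoothness. A graph tangent to the center space that satisfies the invariance equation with error of order $K\geq2$ approximates them with error of order $K$.

**(F4)** [21] A compact connected normally hyperbolic $C^2$ invariant manifold of a $C^1$ semiflow on a Banach space persists as a $C^1$-close normally hyperbolic manifold, with the same unstable dimension. The perturbation must be $C^1$-small near the manifold at a fixed sufficiently large time, and uniformly small up to that time.

If $\mathcal N$ is $\nu$-attracting within a locally invariant manifold whose normal directions contract faster than $e^{-3\nu t}$, then it is $\nu$-attracting in the whole space, because the derivative is block triangular.

### B. Proof of Proposition 2

The proof makes finitely many approximations, each fine enough that the total error is below $\varepsilon$. After Steps 1 and 2, the parameters are chosen in the order
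$$\alpha,\ J,\ \mu,\ I;\qquad \eta,\ \Omega,\ r.$$
Only the last three depend on the admissible density $p_0$ being perturbed.

**Step 1. A network with pairwise couplings.** For even $N$, put $\sigma_i=(-1)^{i+1}$ and $H=\{\xi\in\mathbb R^N:\sigma\cdot\xi=0\}$. Let $\Pi_H$ be the orthogonal projection onto $H$, and let $\mathbf 1=(1,\dots,1)\in H$. We construct polynomials $h_{ij}$ such that the system
$$\dot\xi=\Pi_Hh(\xi),\qquad h_i(\xi)=\sum_{j\ne i}h_{ij}(\xi_i-\xi_j), \tag{3}$$
on $H/\mathbb R\mathbf 1$ has a $\nu_0$-attracting copy of $M$ whose flow is $C^1$-close to that of $X$.

Embed $M$ in a Euclidean space and extend $X$ to a tubular neighborhood. Add a large multiple of the field pointing to the nearest point of $M$. Then $M$ is $\nu_0$-attracting for some $\nu_0$. By (F1), we may replace this field by a polynomial approximation.

Powers of linear forms span all polynomials. So the $i$th component of this field is $\sum_k g_{ik}(\ell_{ik}(z))$, with linear forms $\ell_{ik}$ and one-variable polynomials $g_{ik}$. Consider
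$$\dot z_i=\sum_k g_{ik}(v_{ik}-z_i),\qquad \dot v_{ik}=\Lambda\big(z_i+\ell_{ik}(z)-v_{ik}\big).$$
For large $\Lambda$, (F2) and (F1) give the required manifold in this system.

Name its variables $\xi_3-\xi_1,\ \xi_5-\xi_1,\dots,\ \xi_{N-1}-\xi_1$; here $N\ge6$. Its right-hand sides have the form $h_i$ in (3), since $\xi_j-\xi_1=(\xi_i-\xi_1)-(\xi_i-\xi_j)$. Set $h_1=h_2=0$, and $h_i=-\Lambda(\xi_i-\xi_2)$ for even $i>2$.

The differences $\xi_i-\xi_1$ (odd $i>1$) and $\xi_i-\xi_2$ (even $i>2$) are coordinates on $H/\mathbb R\mathbf 1$, and $\Pi_H$ does not change them. The even differences decay at rate $\Lambda$. This proves the claim. Fix an integer $K\ge2$ larger than all the degrees of the $h_{ij}$.

**Step 2. Encoding the network in a periodic function.** Choose $0<\theta_1<\dots<\theta_N<2\pi$ with $-\sum_j\sigma_j\theta_j=2\pi s_0$, such that the differences $\theta_i-\theta_j$, $i\ne j$, are distinct modulo $2\pi$. A generic choice works, since a coincidence involves at most four phases and $N\ge6$. Note that
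$$\sum_{j\ne i}\sigma_j\operatorname{sgn}(i-j)=1\quad\text{for every }i. \tag{4}$$

There is a function $\Psi_0$, equal to $\theta/2\pi$ plus a sine polynomial of some degree $D_0$, such that:

- $\Psi_0'(0)>0$;
- $\Psi_0(\theta_i-\theta_j+\vartheta)=\frac12\operatorname{sgn}(i-j)+O(\vartheta^{K+1})$ for $i\ne j$;
- $U_0(\theta)=\sum_j\sigma_j\Psi_0(\theta-\theta_j)-\frac12$ vanishes only at the $\theta_i$ modulo $2\pi$, where its slope is $\sigma_i\Psi_0'(0)$.

To see this, start with a smooth odd nondecreasing function that gains $1$ per period, has positive slope at $0$, and equals $1/2$ on $[\vartheta_0,2\pi-\vartheta_0]$. For small $\vartheta_0$ it has the three properties. Approximate its periodic part in $C^K$ by a Fourier sum, restore the finitely many jets by a small trigonometric Hermite interpolant, and take the odd part.

Next, the functions $\chi_n(\theta)=\cos n\theta+\sin n\theta$ with $n>D_0$ interpolate arbitrary finite jets on any finite subset of the circle. Otherwise, a nonzero finitely supported distribution would annihilate them all. Its value on $\chi_n$ is an exponential polynomial in $n$, so it would vanish for all $n\in\mathbb Z$. But the $\chi_n$, $n\in\mathbb Z$, span the trigonometric polynomials, a contradiction.

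Fix $D$ so that $\chi_{D_0+1},\dots,\chi_D$ interpolate $K$-jets at $0$ and at all the differences. Put $\beta=D+1$. Let $\Gamma$ be the $2\pi$-periodic $C^1$ function with
$$\Gamma(0)=0,\qquad \Gamma''(\theta)=\frac1{2\pi}-\frac{\beta e^{-\beta\theta}}{1-e^{-2\pi\beta}}\quad(0<\theta<2\pi).$$
Using a fixed linear interpolation operator, add a combination of these $\chi_n$ to $\Psi_0$ to obtain a function $\Psi$ with $\Psi(0)=0$ and
$$(\Psi+\alpha\Gamma)(\theta_i-\theta_j+\vartheta)=\tfrac12\operatorname{sgn}(i-j)-\sigma_i\sigma_j\,\mu^Kh_{ij}(\vartheta/\mu)+O(\vartheta^{K+1}). \tag{5}$$
Then $\Psi$ is polynomial in the parameters $(\alpha,\mu)$ and equals $\Psi_0$ at $(0,0)$.

Write $w=-2\pi\Psi''=\sum_{0<|n|\le D}w_ne^{in\theta}$. By construction,
$$w_n\in i\mathbb R\quad(1\le n\le D_0),\qquad w_n\in(1-i)\mathbb R\quad(D_0<n\le D). \tag{6}$$
These restrictions will prevent Hopf bifurcations. Fix $B$ with $|w|\le B$ for $|\alpha|,|\mu|\le1$.

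**Step 3. The kernel.** Put
$$\phi(\tau)=\frac1J\sum_{l=1}^J2^le^{-2^l\tau},\qquad q=\frac{p_0}{\eta}+B\phi,$$
$$p(\tau)=q(\tau)+\alpha\beta\Omega e^{-\beta\Omega\tau}+\phi(\tau)w(\Omega\tau). \tag{7}$$
Then $p\ge0$, and $\|\eta p-p_0\|=O(\eta)$ uniformly for $\Omega\ge1$. Hence $p/\int p$ is as close to $p_0$ as we wish. Normalization only multiplies $r$ by a constant, so we work with (7).

Write $q(\tau)=\mathbf c\cdot e^{\mathbf A\tau}\mathbf b$, where $\mathbf A$ is a real matrix with spectrum in $\operatorname{Re}\lambda\le-1$. Let $x=s-s^*$. Let $v$, $\zeta$ and $z_{ln}$ be the convolutions of $x$ with $\beta\Omega e^{-\beta\Omega\tau}$, $e^{\mathbf A\tau}\mathbf b$ and $2^le^{(-2^l+in\Omega)\tau}$, respectively. Thus $z_{l,-n}=\overline{z_{ln}}$.

With $u=\frac\Omega r\log\frac s{1-s}$ and the fast time $\theta=\Omega t$, equation (1) becomes
$$\begin{aligned}
u'&=-\alpha v-\mathbf c\cdot\zeta-\frac1J\sum_{l,n}w_nz_{ln}, & v'&=\beta(x-v),\\
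z_{ln}'&=inz_{ln}+\Omega^{-1}2^l(x-z_{ln}), & \zeta'&=\Omega^{-1}(\mathbf A\zeta+\mathbf bx),
\end{aligned} \tag{8}$$
where $x=(1+e^{-ru/\Omega})^{-1}-s^*$. Until the end of Step 7, we replace $x$ by its limit $\mathbb 1_{u>0}-s^*$ as $r\to\infty$. Since $u'$ does not contain $x$, transversal crossings of $u=0$ are well defined, and the maps between them are smooth in the state and the parameters.

**Step 4. The fast system.** Set $\Omega^{-1}=0$ in (8). Then $\zeta$ is constant and $z_{ln}=Z_{ln}e^{in\theta}$. Write $Z^\circ=J^{-1}\sum_lZ_l$. The remaining equations are
$$u'=Y'(\theta)-\alpha v-\mathbf c\cdot\zeta,\quad v'=\beta(x-v),\qquad Y(\theta)=-\sum_n\frac{w_n}{in}Z^\circ_ne^{in\theta}. \tag{9}$$
On any $2\pi$-periodic solution, the mean of $x$ equals that of $v$, which is $-\mathbf c\cdot\zeta/\alpha$.

Suppose that $\zeta=0$ and $s^*=s_0$, and that a periodic solution switches in the direction $\sigma_j$ at $t_j=\theta_j+\xi_j$. Zero mean is then equivalent to $\xi\in H$. The Fourier coefficients of $x$ are
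$$P_n(\xi)=\frac1{2\pi in}\sum_j\sigma_je^{-int_j}.$$
The derivative of $\sum_j\sigma_j\Gamma(\theta-t_j)$ is $-v$. The switching conditions are therefore
$$Y(t_i)+\alpha\sum_{j\ne i}\sigma_j\Gamma(t_i-t_j)+C=0\qquad(1\le i\le N), \tag{10}$$
with unknowns $(\xi,C)\in H\times\mathbb R$. Also, by the definition of $w$,
$$Z^\circ=P(\xi)\quad\Longrightarrow\quad Y(\theta)=\sum_j\sigma_j\Psi(\theta-t_j)-s_0. \tag{11}$$

Take as base point $\zeta=0$, $Z_l=P(0)$, $\mu=0$, $s^*=s_0$. By (4) and (5), the function
$$U(\theta)=\sum_j\sigma_j(\Psi+\alpha\Gamma)(\theta-\theta_j)-\tfrac12$$
vanishes at every $\theta_i$. For small $\alpha$ it is $C^1$-close to $U_0$, so it has no other zeros. Thus $u=U$ gives a periodic solution of (9). Its minimal period is $2\pi$, because the phase differences are distinct.

This solution is attracting for small $\alpha>0$. Indeed, $\tilde u=u-\alpha v/\beta$ satisfies $\tilde u'=Y'-\alpha x$. A variation $\Delta u$ changes $x$ by an impulse of mass $\Delta u/|U'(\theta_j)|$ at $\theta_j$. With $S=\sum_j|U'(\theta_j)|^{-1}$, the monodromy matrix in the variables $(\tilde u,v)$ is therefore
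$$\begin{pmatrix}1-\alpha S+O(\alpha^2)&O(\alpha^2)\\ O(1)&e^{-2\pi\beta}+O(\alpha)\end{pmatrix}.$$
Its eigenvalues are $1-\alpha S+O(\alpha^2)$ and $e^{-2\pi\beta}+O(\alpha)$. The solution thus continues smoothly to an attracting periodic solution for $(\mathbf c\cdot\zeta,Z,\mu,s^*)$ near the base point.

Let $\mathcal L_\alpha$ be the derivative of (10) in $(\xi,C)$ at the base point. At $\alpha=0$,
$$\mathcal L_0(\xi,C)=\big(\sigma_i\Psi_0'(0)\xi_i+C\big)_i,$$
which is invertible. For small $\alpha$, (10) therefore determines $\xi=F_\mu(Z^\circ)$.

For $y\in\mathbb R^N$, let $\mathcal A_\alpha y$ be the $H$-component of $\mathcal L_\alpha^{-1}(\sigma_iy_i)_i$. Then $\mathcal A_\alpha\to\Pi_H/\Psi_0'(0)$ as $\alpha\to0$. Fix $\alpha>0$ so small that the preceding statements hold and the manifold of Step 1 persists for the field $\Psi_0'(0)\mathcal A_\alpha h$.

Now substitute $Z^\circ=P(\xi)$ and the trial solution $(\xi,s_0-\frac12)$ into (10). By (4), (5) and (11), the residual is $-\sigma_i\mu^Kh_i(\xi/\mu)+O(|\xi|^{K+1})$. Consequently,
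$$F_\mu(P(\xi))=\xi+g(\xi,\mu)+O\big(|(\xi,\mu)|^{K+1}\big),\qquad g(\xi,\mu)=\mu^K\mathcal A_\alpha h(\xi/\mu). \tag{12}$$
The polynomial $g$ is homogeneous of degree $K$ in $(\xi,\mu)$.

**Step 5. The averaged system.** Fix $J>24B\beta/\alpha$. Let $x_n$ be the Fourier coefficients of $x$ on the periodic solution of (9). Averaging over this solution gives, in the time $t$,
$$\dot\zeta=(\mathbf A-\alpha^{-1}\mathbf b\mathbf c^{\mathsf T})\zeta,\qquad \dot Z_{ln}=2^l(x_n-Z_{ln}). \tag{13}$$
For $\zeta=0$ and $s^*=s_0$, this is
$$\dot Z_l=2^l\big(P(F_\mu(Z^\circ))-Z_l\big). \tag{14}$$
These systems commute with the rotations $Z_{ln}\mapsto e^{-in\vartheta}Z_{ln}$, which correspond to $\xi\mapsto\xi+\vartheta\mathbf 1$. We study them on the local quotient by this action.

By (12), $DF_0\,DP(0)$ is the identity on $H$. Hence $Q=DP(0)DF_0$ is a projection, and the linearization of (14) at the base point is $\dot y_l=2^l(Qy^\circ-y_l)$. On the kernel of $Q$, its eigenvalues are $-2^l$. On the range of $Q$, it reads $\dot y_l=2^l(y^\circ-y_l)$. This last system is self-adjoint and nonpositive for the weights $2^{-l}$, and its kernel consists of the vectors independent of $l$.

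So the center space is tangent to the embedding $\mathcal E(\xi)=(P(\xi),\dots,P(\xi))$, and all other eigenvalues are negative. For $y$ in the range of $Q$, the center projection sends $(2^ly)_l$ to $(c_Jy)_l$, where $c_J=J/\sum_l2^{-l}$. By (12), the value of the field (14) at $\mathcal E(\xi)$ is
$$\big(2^lDP(0)g(\xi,\mu)\big)_l+O\big(|(\xi,\mu)|^{K+1}\big).$$

These facts descend to the quotient. There, use coordinates $\mathcal E(\xi)+y$, with $\xi\in H/\mathbb R\mathbf 1$ and $y$ in the stable space. With a stable matrix $\mathbf S$, we obtain
$$\begin{aligned}
\dot\xi&=c_Jg(\xi,\mu)+O\big(|(\xi,\mu)|^{K+1}+|y|\,|(\xi,\mu,y)|\big),\\
\dot y&=\mathbf Sy+O\big(|(\xi,\mu)|^{K}+|y|\,|(\xi,\mu,y)|\big).
\end{aligned}$$
Append $\dot\mu=0$. By (F3), there is a $C^{K+3}$ center manifold $y=O(|(\xi,\mu)|^K)$. On it, the substitution $\xi=\mu\tilde\xi$ gives
$$\dot{\tilde\xi}=\mu^{K-1}\big(c_J\mathcal A_\alpha h(\tilde\xi)+O(\mu)\big),$$
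where the error is measured in $C^2$ on compact sets.

By Step 1 and (F1), for small $\mu>0$ the quotient of (14) has a $\nu$-attracting manifold $\mathcal N$, with $\nu=O(\mu^{K-1})$. It lies near the base point, and its flow approximates that of $X$ after a constant change of time. Fix such a $\mu$ with $\nu<1/6$.

By (F1), $\mathcal N$ persists in $\{\zeta=0\}$ for $s^*$ in a compact interval $I$ around $s_0$. The restriction of (13) to $\zeta=0$ does not involve $q$. Therefore $I$ is independent of $p_0$.

**Step 6. Admissibility and the $\zeta$ directions.** By Proposition 1 applied to $e^{\tau/2}p_0$, the function $\hat p_0$ has no zeros in $\operatorname{Re}\lambda\ge-\frac12$. For large $|\lambda|$ in this half-plane, $\operatorname{Re}\hat p_0>0$, because
$$\frac{p_0(0)}{\hat p_0(\lambda)}=\lambda-\frac{p_0'(0)}{p_0(0)}+O(|\lambda|^{-1}).$$
Also, $\operatorname{Re}\hat\phi>0$ throughout the half-plane. Now $\eta(\alpha+\hat q)=\hat p_0+\eta(\alpha+B\hat\phi)$. Using compactness for the remaining bounded set of $\lambda$, fix $\eta$ so small that:

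(a) $\alpha+\hat q$ has no zeros in $\operatorname{Re}\lambda\ge-\frac12$;

(b) $\alpha+\hat q(-\kappa+i\omega)\notin\Sigma$ for $\kappa\in\{0,\frac12\}$ and $\omega\ge0$.

The characteristic polynomial of the $\zeta$ equation in (13) is $\det(\lambda-\mathbf A)(1+\hat q(\lambda)/\alpha)$. By (a), $\zeta$ decays faster than $e^{-t/2}$. So $\mathcal N$ is $\nu$-attracting for the full quotient of (13).

We next show that $p$ is admissible for large $\Omega$. We have
$$\hat p(\lambda)=\hat q(\lambda)+\frac{\alpha\beta\Omega}{\beta\Omega+\lambda}+\sum_nw_n\hat\phi(\lambda-in\Omega).$$
For $\operatorname{Re}\lambda\ge-\frac12$, the number $2^l/(2^l+\lambda)$ is within $2|\lambda|/2^l$ of $1$ if $2^l\ge|\lambda|$, and within $2\cdot2^l/|\lambda|$ of $0$ otherwise. Summing the two geometric series gives
$$\operatorname{dist}\big(\hat\phi(\lambda),[0,1]\big)\le8/J. \tag{15}$$

Suppose that $\hat p(-\kappa+i\omega)\in\Sigma$ along a sequence $\Omega\to\infty$, with $\omega\ge0$ and $\kappa\in\{0,\frac12\}$. After passing to a subsequence, one of three cases holds.

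*Case 1: $\omega$ converges.* Then $\hat p$ converges to a value of $\alpha+\hat q$, contradicting (b).

*Case 2: $\omega\to\infty$ and $\omega/\Omega\to\varrho<\infty$.* If $\varrho\notin\{1,\dots,D\}$, then $\hat p\to\alpha\beta/(\beta+i\varrho)$, which has positive real part. If $\varrho=n\in\{1,\dots,D\}$, then by (15) every limit point lies within $8B/J$ of the segment
$$\frac{\alpha\beta}{\beta+in}+[0,1]\,w_n .$$
By (6), on this segment $\operatorname{Re}\ge\alpha/2$ if $n\le D_0$, and $\operatorname{Re}+\operatorname{Im}\ge\alpha/(2\beta)$ if $n>D_0$. By the choice of $J$, the corresponding quantity is positive at the limit point. Neither quantity is positive on $\Sigma$.

*Case 3: $\omega/\Omega\to\infty$.* Let $\tilde p=e^{\kappa\tau}p$. Then $\tilde p'(0)=-\alpha\beta^2\Omega^2+O(\Omega)$, and $|\tilde p'''(0)|+\int|\tilde p''''|=O(\Omega^4)$. Four integrations by parts give
$$\operatorname{Re}\hat p(-\kappa+i\omega)=-\frac{\tilde p'(0)}{\omega^2}+O\Big(\frac{\Omega^4}{\omega^4}\Big)>0.$$

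Each case is contradictory, so $p$ and $e^{\tau/2}p$ are Hopf-free for large $\Omega$. The formula for $\tilde p'(0)$ also gives $p'(0)<-p(0)/2$. Thus $p$ is admissible.

**Step 7. The return map.** Take the local section $u=0$ of (8) at the first switch of the base solution, and let $R$ be its return map. Let $\Xi$ consist of $\zeta$ and the class of $z$ modulo rotations.

At $\Omega^{-1}=0$, the map $R$ preserves $\Xi$. On each level set of $\Xi$ it is a Poincaré map of (9), so it has an attracting fixed point by Step 4. These fixed points form a normally attracting graph over a ball containing $\mathcal N$. By (F2), the graph persists for large $\Omega$.

The variable $Z_{ln}=e^{-in\theta}z_{ln}$ satisfies $Z_{ln}'=\Omega^{-1}2^l(xe^{-in\theta}-Z_{ln})$. Integrate this equation and the $\zeta$ equation over one return, whose length in $\theta$ is $2\pi+O(\Omega^{-1})$. On the graph, $R$ takes the form
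$$\Xi\mapsto\Xi+\frac{2\pi}\Omega\,\mathcal G(\Xi)+O(\Omega^{-2})\quad\text{in }C^2,$$
where $\mathcal G$ is the quotient field of (13). By Gronwall's inequality, $R^j$ is $C^2$-close to the time-$2\pi j/\Omega$ map of $\mathcal G$, uniformly for bounded $j/\Omega$.

Apply (F1) to an iterate of $R$ that approximates the time-$T$ map. It has a $\nu$-attracting manifold near $\mathcal N$. The image of this manifold under $R$ is also invariant under that iterate and is nearby, so the two coincide. Hence $R$ itself has a $\nu$-attracting copy of $M$, each return counting for time $2\pi/\Omega$. Choose $k$ so that $2\pi k/\Omega$ approximates the time corresponding to $X^1$. Then $R^j$ approximates $X^{j/k}$ for $0\le j\le k$. Fix $\Omega$.

It remains to restore the smooth function $x(u)$. Outside any strip $|u|\le u_0$, it converges to the step function with all derivatives as $r\to\infty$. Inside a thin strip, near each crossing, $u'\ne0$. We can therefore use $u$ as the independent variable. The other variables $W$, including time, satisfy
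$$\frac{dW}{du}=G_1(W)+x(u)G_2(W),$$
with smooth $G_1,G_2$ independent of $r$. The functions $x(u)$ are bounded and converge in $L^1$. Gronwall's inequality, applied also to the variational equations, gives $C^2$ convergence of the return maps and return times.

By (F1), the manifold persists for all large $r$. Its orbit under (8) is a compact $C^2$ manifold $\mathcal M_0$, which is $\nu$-attracting in the time $t$ and has the required return map. By compactness, all these choices are uniform for $s^*\in I$.

**Step 8. Histories and robustness.** The map $\mathcal P:\psi\mapsto(\psi(0),v,\zeta,z)$ is continuous and affine on $\mathcal C$. It sends solutions of (1) to solutions of (8), written in terms of $s$.

Conversely, send each point of $\mathcal M_0$ to the past of $s$ along its complete orbit. The equations for $v,\zeta,z$ are stable linear equations forced by $x$, so their bounded complete solutions are the defining convolutions. This lift is therefore a right inverse of $\mathcal P$. Along $\mathcal M_0$, the first two derivatives of the flow are $O(e^{2\nu|t|})$. Since $2\nu<\frac12$, the lift is a $C^2$ embedding onto an invariant manifold $\mathcal M\subset\mathcal C$.

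The preimage under $D\mathcal P$ of the stable bundle of $\mathcal M_0$ is a forward invariant complement to $T\mathcal M$. For a variation in this complement, the values at positive times decay faster than $e^{-3\nu t}$. The contribution of the initial history to the norm decays like $e^{-t/2}$. Since $3\nu<\frac12$, the manifold $\mathcal M$ is normally hyperbolic and attracting. So (1) carries $X$ within $\varepsilon$.

Finally, cut off $s(1-s)$ smoothly outside $[0,1]$ to obtain a global $C^1$ semiflow on $\mathcal C$. Its time-$t$ maps and their derivatives depend continuously on $(p,r,s^*)$, uniformly on bounded sets and bounded time intervals. By (F4), $\mathcal M$ persists. The values $\psi(0)$ on the new manifold lie in $(0,1)$, and by invariance so do all past values.

The unperturbed map $\mathcal P$ embeds the new manifold. The image under $\mathcal P$ of the state at time $t$ is $C^1$ in $(t,\psi)$ and depends continuously on the parameters. Hence the section, which lies in $\{\psi(0)=\frac12\}$, and its return map vary continuously in $C^1$. The finitely many strict inequalities of the Definition persist. ∎

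### C. Proof of Proposition 3

The space $\mathcal K$ is complete. For each integer $n$, the condition $\hat p(i\omega)\notin\Sigma$ for $0\le\omega\le n$ is open, and it holds for all admissible densities. So the Hopf-free densities form a dense $G_\delta$ subset of $\mathcal K$. By Proposition 1, they satisfy the first claim.

There are countably many closed smooth manifolds up to diffeomorphism. On each, choose a countable $C^2$-dense set of smooth vector fields. It suffices to treat these fields and rational $\varepsilon$. For each pair $(X,\varepsilon)$, choose countably many intervals $I$ from Proposition 2 that cover $(0,1)$.

Fix $(X,\varepsilon,I)$ and an integer $n$. Consider the densities $p\in\mathcal K$ for which (1) carries $X$ within $\varepsilon$, for all $s^*\in I$ and all $r$ in some nonempty open subinterval of $(n,\infty)$. By Proposition 2 and the compactness of $I$, this set has dense interior. There are countably many such sets, so Baire's theorem gives the second claim. ∎

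### D. Proof of Proposition 4

Let $y=\log\frac s{1-s}-\log\frac{s^*}{1-s^*}$, and write
$$\frac{s-s^*}\gamma=f(y)=y+f_2y^2+f_3y^3+\cdots,\qquad f_2=\frac{1-2s^*}2,\quad f_3=\frac{1-6\gamma}6 .$$
With the kernel $k=r_c\gamma p$, equation (1) is $\dot y=-(1+\mu)\,k*f(y)$. If $k$ is a finite sum of exponentials, this reduces to an ordinary differential equation, as in Step 3. Put $L(\lambda)=\hat k(\lambda)/\lambda$ and $T=L/(1+L)$, so that $T(0)=1$.

**The normal form.** Assume for now the spectral property in item 2. The transfer function from the input $(1+\mu)f(y)-y$ to $y$ is $-T$. Its residue at $i\omega_j$ is $1/L'(i\omega_j)$.

Write $y_1=\sum_j(z_j+\bar z_j)$ for the linear part of $y$ on the center manifold. There are no quadratic resonances. A monomial of frequency $\omega$ in $y_1^2$ thus contributes to $y$ with the factor $-f_2T(i\omega)$. Set $Q(\omega)=f_3-2f_2^2T(i\omega)$. Collecting the resonant cubic terms gives
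$$\dot z_j=i\omega_jz_j+\frac{z_j}{L'(i\omega_j)}\Big(\mu+\sum_lc_{jl}|z_l|^2\Big)+O\big(|z|(|\mu|+|z|^2)^2\big),$$
where
$$c_{jj}=2Q(0)+Q(2\omega_j),\qquad c_{jl}=2\big[Q(0)+Q(\omega_j+\omega_l)+Q(\omega_j-\omega_l)\big]\quad(l\ne j).$$

If $s^*=1/2$ and $N=1$, then $c_{11}=3f_3=-1/4$. A transversal first crossing has $\operatorname{Re}(1/L'(i\omega_1))>0$, so the bifurcation is supercritical.

Now let $s^*\ne1/2$, so that $f_2\ne0$. Fix rationally independent $\omega_j>0$. Let $V$ consist of the $\omega_j$ and the positive numbers of the form $\omega_j\pm\omega_l$. We will arrange that
$$L(i\omega_j)=-1,\qquad \frac1{L'(i\omega_j)}=\eta^2(1+i),\qquad T(i\omega)=-\frac{i\kappa_\omega}{2f_2^2}\ \text{ for the other }\omega\in V, \tag{16}$$
with arbitrary real numbers $\kappa_\omega$. Put $\kappa_{-\omega}=-\kappa_\omega$. Then $\rho_j=|z_j|^2$ satisfies (2), with $c_0=2\eta^2$ and
$$G_{jj}=2Q(0)+f_3-\kappa_{2\omega_j},\qquad G_{jl}=2\big[Q(0)+2f_3-\kappa_{\omega_j+\omega_l}-\kappa_{\omega_j-\omega_l}\big].$$
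The sum frequencies control the symmetric part of $G$, and the difference frequencies control its antisymmetric part. So every matrix $G$ is obtained.

**The kernel.** Take
$$k(\tau)=\eta e^{-\tau}+\eta^2Be^{-\eta^2\tau/2}+2\eta^2\operatorname{Re}\sum_{\omega\in V}i\omega b_\omega e^{(i\omega-\eta^2a_\omega)\tau}.$$
For $\operatorname{Re}a_\omega$ near $1$, we have
$$L(i\omega+\eta^2\zeta)=\frac{b_\omega}{\zeta+a_\omega}+O(\eta), \tag{17}$$
uniformly for $\operatorname{Re}\zeta\ge0$ and $|\eta^2\zeta|\le d_0$, where $d_0$ is small and fixed. For bounded $\zeta$, the left side extends smoothly to $\eta=0$.

At $\eta=0$, choose $a_{\omega_j}=-b_{\omega_j}=1+i$. For the other frequencies, choose $a_\omega=1$, and let $b_\omega$ be the value of $L$ required by (16). Since the required value of $T$ is purely imaginary, $\operatorname{Re}b_\omega>-1$. The map $(a,b)\mapsto(b/a,-b/a^2)$ is locally invertible where $ab\neq0$. The implicit function theorem therefore gives $O(\eta)$ corrections for which (16) holds exactly. A sufficiently large fixed $B$ makes $k$ positive.

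**The spectrum.** Consider a root of $\lambda+g\hat k(\lambda)=0$ with $0<g\le1$ and $\operatorname{Re}\lambda\ge0$. For $|\lambda|\le d_0$, we have $\operatorname{Re}\hat k\ge\eta(1+d_0)^{-2}-O(\eta^2)>0$, so there is no root. At distance at least $d_0$ from $0$ and $\pm iV$, we have $L=O(\eta)$, so again there is none.

Near $i\omega$, (17) forces $\zeta=-a_\omega-gb_\omega+O(\eta)$. This has negative real part unless $\omega=\omega_j$ and $g=1-O(\eta)$. In that case, the implicit function theorem gives a unique simple root $\zeta(g)$, with $\zeta(1)=0$ and $\zeta'(g)=1+i+O(\eta)$. Its real part is negative for $g<1$.

This proves items 1 and 2, with $p=k/\int k$ and $r_c=\gamma^{-1}\int k$. A final rescaling of the delay unit makes $\|p\|$ finite and changes only $r_c$, $c_0$ and the common scale of the $\omega_j$. ∎
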